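# Shot-noise-driven transition in quantum learning with binary labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The noiseless training dynamics of a quantum neural network is governed by its target values. We show that measurement shot noise produces a further transition, and we locate it exactly. Consider any circuit of Pauli rotations and any quantum data with labels $\pm1$ that the circuit can fit. Train at a constant learning rate with a random-sign parameter-shift estimator and an arbitrarily small jitter, with errors known exactly or measured sequentially to a sufficiently high fixed relative precision. Then the mean loss tends to zero if and only if $\beta\ge\lambda-1$. Here $\beta$ is an explicit ratio of shot number to learning rate, and $\lambda$ is the real log canonical threshold of the loss. The criterion holds for the discrete algorithm, from every initial point of positive loss, and for arbitrarily singular solution sets. A second criterion decides almost sure convergence. For a few generic pure states on $n$ qubits and a Pauli readout, the threshold is about $\eta2^n/4$ shots per derivative at learning rate $\eta$, at any depth that fits the data. When errors are measured with a fixed budget of $M$ shots and the solution set is regular of codimension at least five, the noise floor is $M^{-\zeta+o(1)}$, with an explicit exponent $\zeta$ that varies continuously from 0 to 2.

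## I. Introduction

A quantum neural network (QNN) is trained on quantities estimated from finitely many measurements. Its late-time theory has mostly been developed for exact gradients. Zhang, Liu, Jiang and Zhuang [1], extending Ref. [2], identified seven types of dynamics for orthogonal data. The type depends on whether each target lies inside, outside or on the boundary of the range of the observable. Binary classification with labels $\pm1$ sits at their *critical point*, where convergence is polynomial, in agreement with the lower bound of You *et al.* [3]. This suggests moving the targets away from the boundary. The experiment in Ref. [1] used 500 shots per expectation value, but shot noise is absent from the theory.

Finite-shot training is a form of stochastic gradient descent [4], and the closest earlier results come from that subject. Wojtowytsch [5] and Mori *et al.* [6] studied diffusion models whose noise variance is proportional to the loss. They found stationary densities that are powers of the loss, and Ref. [5] relates their integrability to the codimension of a nondegenerate manifold of minima. For discrete algorithms, there are convergence results under a Polyak–Łojasiewicz inequality [7] and stability criteria based on Lyapunov exponents [8]. Absorbing states have also been studied in other learning models [9,10]. These results do not decide convergence at the critical point of a QNN. There the Hessian of the loss vanishes at every solution, so linear stability is marginal, and the solution set may be singular.

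In this work, we classify the long-time behavior at the critical point for the protocols of Sec. II, assuming that an exact fit exists. The signal and the shot noise turn out to have the same order near a solution. Their competition is settled by the real log canonical threshold, the invariant that governs Bayesian learning in Watanabe's theory [11]. We need no assumption of large depth, orthogonal data, frozen kernels or small learning rate. We then evaluate the threshold for generic data and determine the noise floor at a fixed shot budget. With enough gradient shots and a regular solution set, the critical point has a lower floor than the dynamics that converge faster without noise.

## II. Overview of results

Let $U(\theta)=\prod_{\ell=1}^LW_\ell e^{-i\theta_\ell X_\ell/2}$, where the $W_\ell$ are fixed unitaries, the $X_\ell$ are Pauli operators and $\theta\in\mathbb T=(\mathbb R/2\pi\mathbb Z)^L$. The observable $O$ has eigenvalues $\pm1$. For arbitrary states $\rho_1,\dots,\rho_N$ with targets $y_\alpha$, set

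$$
o_\alpha=\operatorname{tr}(\rho_\alpha U^\dagger OU),\qquad \epsilon_\alpha=o_\alpha-y_\alpha,\qquad \mathcal L=\frac1{2N}\sum_\alpha\epsilon_\alpha^2 .
$$

We assume throughout that $\mathcal L$ is not constant. Write $Z=\{\mathcal L=0\}$ and $\Omega=\mathbb T\setminus Z$. Training is the Markov chain

$$
\theta_{t+1}=\theta_t+\xi,\qquad \xi=-\frac\eta N\sum_\alpha\hat\epsilon_\alpha\hat g_\alpha, \tag{1}
$$

with any constant $\eta>0$. All estimates are independent given $\theta_t$.

**Gradients.** For one shot, draw a random sign, shift $\theta_\ell$ by that sign times $\pi/2$, and multiply the measured outcome by the sign. By the parameter-shift rule [4,12], the result is a $\pm1$ variable with mean $\partial_\ell o_\alpha$. The estimate $\hat g_{\alpha\ell}$ is the average of an even number $S$ of such shots, plus a jitter uniform on $[-\sigma,\sigma]$. The jitter removes lattice effects, and $\sigma>0$ may be arbitrarily small. Put $v=1/S+\sigma^2/3$.

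**Errors.** We consider three estimators.

- *Sequential*, for $y_\alpha=\pm1$. Measure until the outcome $-y_\alpha$ has occurred $k$ times, with $k\ge L+5$ fixed. If this takes $n_\alpha$ shots, use Haldane's estimator [13], $\hat\epsilon_\alpha=-2y_\alpha(k-1)/(n_\alpha-1)$. It is read as zero when $n_\alpha=\infty$.
- *Exact.* Use $\hat\epsilon_\alpha=\epsilon_\alpha$.
- *Fixed budget.* Subtract $y_\alpha$ from the mean of $M$ shots.

Let $\chi=(k-1)/(k-2)$ for the first estimator and $\chi=1$ for the other two. The control parameter is

$$
\beta=\frac{N}{\eta\chi v},
$$

which approaches $NS/\eta$ for large $k$ and small $\sigma$.

When $Z\neq\emptyset$, the *real log canonical threshold* is

$$
\lambda=\sup\Big\{z:\int_{\mathbb T}\mathcal L^{-z}\,d\theta<\infty\Big\}.
$$

It is a positive rational number, and the integral diverges at $z=\lambda$ (Appendix A). Put $w=\mathcal L^{-\beta}$. We call $Z$ *$\beta$-polar* if $\beta<\lambda$ and there are Lipschitz functions $0\le\phi_j\le1$, compactly supported in $\Omega$, with

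$$
\phi_j\to1\ \text{ on }\Omega,\qquad \int|\nabla\phi_j|^2w\to0 . \tag{2}
$$

This is the usual condition of zero capacity. It persists when $\beta$ is lowered, and we will see that it holds whenever $\beta<\lambda-\frac12$. It therefore switches off at a single value of $\beta$ between $\lambda-\frac12$ and $\lambda$.

**Theorem 1 (Shot-noise transition).** *Let all labels be $\pm1$ and let $Z\ne\emptyset$. Run Eq. (1) with sequential or exact errors from any $\theta_0\in\Omega$.*

*(a) If $\beta<\lambda-1$, the law of $\theta_t$ converges in total variation to the unique stationary law $\pi$ on $\Omega$, and $\mathbb E\mathcal L(\theta_t)\to\pi(\mathcal L)>0$. For $s\ge0$, the moment $\pi(\mathcal L^{-s})$ is finite exactly when $s<\lambda-1-\beta$.*

*(b) If $\beta\ge\lambda-1$ and $Z$ is $\beta$-polar, then $\mathbb E\mathcal L(\theta_t)\to0$, but $\limsup_t\mathcal L(\theta_t)=\max\mathcal L$ almost surely.*

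*(c) If $Z$ is not $\beta$-polar, then $\mathcal L(\theta_t)\to0$ almost surely.*

*In particular, the mean loss tends to zero if and only if $\beta\ge\lambda-1$.*

We call these the *stationary*, *intermittent* and *convergent* dynamics. In the first, even an arbitrarily good warm start is eventually lost. In the last, no suboptimal local minimum traps the training forever.

Call $Z$ *regular of codimension $m$* if it is a nonempty submanifold of that codimension and $\mathcal L\asymp\operatorname{dist}(\theta,Z)^4$. Here $\asymp$ denotes equality up to bounded positive factors.

**Theorem 2 (Generic data).** *Let all labels be $\pm1$. If $Z$ is regular of codimension $m$, then $\lambda=m/4$, and $Z$ is $\beta$-polar exactly when $4\beta\le m-2$.*

*Suppose also that $O$ is traceless in dimension $d$, and that the supports of the states labelled $\pm1$ span spaces of dimensions $N_\pm$. Replace an arbitrary circuit $U(\theta)$ by $WU(\theta)$. For Haar-almost every $W$, the set $Z$ is empty or regular of codimension*

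$$
m=d(N_++N_-)-2N_+N_- . \tag{3}
$$

Equation (3) applies with probability one to the random Pauli ansatz of Ref. [1], at every depth. For linearly independent pure states and exact errors, the first transition occurs, as $\sigma\to0$, at

$$
S_c=\frac{\eta}{4N}\left(2^nN-2N_+N_--4\right). \tag{4}
$$

**Theorem 3 (Noise floor).** *Use a fixed budget, and let $M\to\infty$ with all other parameters fixed.*

*(a) Let all labels be $\pm1$ and let $Z$ be regular of codimension $m\ge5$. There is a unique stationary law $\pi_M$ on $\Omega$, and*

$$
\pi_M(\mathcal L)=M^{-\zeta+o(1)},\qquad \zeta=\min\big\{2,\ \max\{0,\ 2(\beta+1-\lambda)\}\big\}.
$$

*Moreover, $\pi_M(\mathcal L)\asymp1$ if $\beta<\lambda-1$, and $\pi_M(\mathcal L)\asymp M^{-2}$ if $\beta>\lambda$.*

*(b) Let $Z\neq\emptyset$, and suppose that for some $\alpha$ we have $|y_\alpha|<1$ and $\nabla\epsilon_\alpha\ne0$ throughout $Z$. Then every stationary law satisfies $\pi(\mathcal L)\ge c/M$.*

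*(c) If $Z=\emptyset$, every stationary law satisfies $\pi(\mathcal L)-\min\mathcal L\ge c$.*

*The constant $c>0$ does not depend on $M$.*

Part (b) concerns the frozen-kernel and critical-frozen-kernel dynamics of Ref. [1]. Part (c) covers the four dynamics with an unreachable target. Table I summarizes the critical point.

| Range | Sequential or exact errors | Fixed-budget exponent |
|---|---|---|
| $4\beta<m-4$ | stationary | $\zeta=0$ |
| $m-4\le4\beta\le m-2$ | intermittent | $0\le\zeta\le1$ |
| $m-2<4\beta<m$ | convergent | $1<\zeta<2$ |
| $4\beta\ge m$ | convergent | $\zeta=2$ |

*Table I. Binary labels with a regular solution set of codimension $m\ge5$.*

## III. Dynamical equation for finite-shot training

In this section and the next, we work under the hypotheses of Theorem 1. The letters $c,C$ denote positive constants that may depend on the circuit, data and protocol. Write $PV(\theta)=\mathbb EV(\theta+\xi)$ and $\mathcal C_\delta=\{\mathcal L\ge\delta\}$.

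The natural length scale is $u=\mathcal L^{1/4}$. Each $\epsilon_\alpha$ has a fixed sign and a bounded Hessian, so $|\nabla\epsilon_\alpha|^2\le C|\epsilon_\alpha|$. Consequently,

$$
|\nabla^j\epsilon_\alpha|\le C_ju^{2-j},\qquad |\nabla^j\mathcal L|\le C_ju^{4-j}. \tag{5}
$$

Thus $u$ is Lipschitz, however singular $Z$ is. For a small fixed $c_0$, it changes by at most a factor of two on the ball $B_\theta$ of radius $c_0u(\theta)$ about $\theta$. A typical step has the much smaller length $u^2$.

Call a smooth function $V\ge0$ on $\Omega$ *tame* if $|\nabla^jV|\le C_jVu^{-j}$ for all $j$. A tame function varies by a bounded factor on each $B_\theta$. All powers of $\mathcal L$ are tame. Define

$$
\mathcal A=\Delta-\beta\,\nabla\log\mathcal L\cdot\nabla=w^{-1}\operatorname{div}(w\nabla\,\cdot\,),\qquad \kappa=\eta/\beta .
$$

**Lemma 4.** *For tame $V$, everywhere on $\Omega$,*

$$
-C\mathcal LV\ \le\ PV-V-\kappa\mathcal L\,\mathcal AV\ \le\ C\mathcal L\left(V+\|V\|_{L^1(d\theta)}\right).
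$$

*The constant depends on $V$ only through its tameness constants.*

**Proof.** The moments of the step, computed in Methods, are

$$
\mathbb E\xi=-\eta\nabla\mathcal L,\quad \mathbb E\xi\xi^T=2\kappa\mathcal L\,I+O(u^6),\quad \mathbb E\xi^{\otimes3}=O(u^7),\quad \mathbb E|\hat\epsilon|^j\le Cu^{2j}, \tag{6}
$$

the last for $j\le L+4$. Also $|\xi|\le C|\hat\epsilon|$. The third-order Taylor polynomial of $V(\theta+\xi)$ therefore has expectation $V+\kappa\mathcal L\mathcal AV+O(u^4V)$.

Let $E=\{|\hat\epsilon|>cu\}$, with $c$ so small that $\theta+\xi\in B_\theta$ outside $E$. Outside $E$, the Taylor remainder is at most $CV|\hat\epsilon|^4/u^4$. On $E$, the polynomial itself obeys this bound. Hence

$$
PV=V+\kappa\mathcal L\mathcal AV+O(u^4V)+\mathbb E[V(\theta+\xi);E].
$$

Given $\hat\epsilon$, the jitter gives $\xi$ a density at most $C|\hat\epsilon|^{-L}$. By Eq. (6), $\Pr(E)\le Cu^{L+4}$. The last term thus lies between $0$ and $Cu^4\|V\|_{L^1}$. ∎

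The diffusion with generator $\kappa\mathcal L\mathcal A$ has invariant density $\mathcal L^{-\beta-1}$, as in Refs. [5,6], which suggests the threshold $\lambda-1$. To prove it for the discrete chain, we must control the error in Lemma 4 over infinite time. We do so with the potentials

$$
Q_\pm=1\pm a\mathcal L^{-\gamma},
$$

where $a>0$ and $0<\gamma\le\frac12$ are fixed small enough for Lemmas 7 and 8. These potentials diverge at $Z$, so they dominate the error there. They are also too weak to shift the threshold.

We use four further lemmas, proved in Methods and the appendices.

**Lemma 5.** *Let $V\ge0$ solve $(-\mathcal A+Q)V=F$ on $\Omega$, with $F$ tame and $|\nabla^jQ|\le C_ju^{-2-j}$ for all $j\ge0$. Then $V$ is tame and $V\ge cu^2F$. The constants depend on $Q$ and $F$ only through their stated bounds.*

**Lemma 6.** *Let $\mathcal C\subset\Omega$ be compact, and let $B\subset\Omega$ be an open set meeting every component of $\Omega$. There are $T$ and $c>0$ such that, from every point of $\mathcal C$, the chain visits $B$ within $T$ steps with probability at least $c$. With a fixed budget, this holds for arbitrary targets, uniformly in large $M$. If the labels are $\pm1$ and $\Omega$ is connected, then for each estimator the chain on $\Omega$ is Lebesgue-irreducible and aperiodic, and compact sets are petite in the sense of Ref. [14].*

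Let $H$ be the space of $\phi\in H^1_{\rm loc}(\Omega)$ with $\|\phi\|_H^2=\int(|\nabla\phi|^2+\phi^2)w<\infty$.

**Lemma 7.** *(a) For every $\beta$ and sufficiently small $\gamma$, we have $\int\phi^2\mathcal L^{-2\gamma}w\le C\|\phi\|_H^2$ for all Lipschitz $\phi$ with compact support in $\Omega$.*

*(b) If $\beta<\lambda$, there is $\mu>1$ with $\|\phi\|_{L^{2\mu}(w)}\le C\|\phi\|_H$ for all $\phi\in H$.*

**Lemma 8.** *Let $\beta<\lambda$, and let $\gamma$ and then $a$ be sufficiently small.*

*(a) If $F$ is tame, $\inf F>0$ and $\int Fw<\infty$, then $(-\mathcal A+Q_-)V=F$ has an integrable solution with $\inf V>0$.*

*(b) There is a nonnegative $f\in C_c(\Omega)$ such that, for every bounded tame $F$, the equation $(-\mathcal A+Q_+)V=F$ has a bounded solution $V\ge0$ with $\int fVw\ge\int Fw$.*

Lemmas 4 and 5 now give two inequalities for the discrete chain. Let $F$ be tame. For small $\delta$, on $\Omega\setminus\mathcal C_\delta$,

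$$
PV-V\ge-\kappa\mathcal LF\qquad\text{if }(-\mathcal A+Q_+)V=F,\ \ V\ge0, \tag{7}
$$

$$
PV-V\le-\kappa\mathcal LF\qquad\text{if }(-\mathcal A+Q_-)V=F,\ \ V\in L^1,\ \ \inf V>0. \tag{8}
$$

In Eq. (7), $\delta$ depends only on the tameness constants of $F$.

## IV. Classification of the dynamics

We now prove Theorem 1. The constructions in Secs. IV A and IV B adapt classical tests for explosion of a diffusion [15].

First, polarity implies that $\Omega$ is connected. If $\Omega'$ is a component, then $\phi_j1_{\Omega'}\to1_{\Omega'}$, and the gradients tend to zero in $L^2(\mathbb T)$ because $w\ge c$. Thus $1_{\Omega'}$ is constant almost everywhere, and $\Omega'=\Omega$.

Second, $Z$ is polar when $\beta<\lambda-\frac12$. Let $\phi_j$ be $\log(j\mathcal L)$ truncated to $[0,1]$. Equation (5) gives $|\nabla\phi_j|^2\le C\mathcal L^{-1/2}1_{\{\mathcal L\le e/j\}}$, and dominated convergence gives Eq. (2).

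### A. Convergent dynamics

Suppose $Z$ is not $\beta$-polar. Choose regular values $\delta_j\downarrow0$ of $\mathcal L$. Solve

$$
(-\mathcal A+Q_+)g_j=Q_+\quad\text{on }\{\mathcal L>\delta_j\}
$$

with zero boundary values, and extend $g_j$ by zero. By the maximum principle, $0\le g_j\le g_{j+1}\le1$. So $V=1-\lim g_j$ is a bounded nonnegative solution of $\mathcal AV=Q_+V$.

We claim that $V>0$. Test the equation for $g_j$ against $g_j^{q-1}w$, where $(q-2)\gamma\ge\beta$. With $I_j=\int g_j^q\mathcal L^{-2\gamma}w$, Lemma 7(a) and Hölder's inequality give

$$
I_j\le C\|g_j^{q/2}\|_H^2\le C\int g_j^{q-1}\mathcal L^{-\gamma}w\le C\,I_j^{1-1/q}\Big(\int\mathcal L^{(q-2)\gamma}w\Big)^{1/q}.
$$

Hence $I_j$ is bounded. If $V$ vanishes at a point, then by tameness it vanishes on a whole component $\Omega'$. There $g_j\to1$, so $\int_{\Omega'}\mathcal L^{-2\gamma}w<\infty$. Testing against $g_j1_{\Omega'}w$ now gives

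$$
\int_{\Omega'}|\nabla g_j|^2w=\int_{\Omega'}Q_+g_j(1-g_j)w\longrightarrow0 .
$$

As above, this forces $\Omega'=\Omega$. Then $\beta<\lambda$ and the $g_j$ satisfy Eq. (2), contrary to our assumption.

Fix a small $\delta$ and a component $\Omega'$, and put $V'=V1_{\Omega'}$. Since $\mathcal AV>0$, the function $V$ has no local maximum. Therefore $\sup V'>\max_{\mathcal C_\delta}V'$. By Eq. (7), $V'(\theta_t)$ is a bounded submartingale until the chain enters $\mathcal C_\delta$. Start in the nonempty open set where $V'$ exceeds the average of those two numbers. Optional stopping shows that the chain avoids $\mathcal C_\delta$ forever with probability at least $\frac12$.

Apply Lemma 6 to the union of these open sets over all components. After each visit to $\mathcal C_\delta$, there is a fixed positive probability of leaving it permanently within $T$ steps. The number of visits is thus finite almost surely. Since $\delta$ can be arbitrarily small, this proves part (c).

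### B. Recurrence

Suppose $Z$ is $\beta$-polar. We construct a function that diverges at $Z$ but grows slowly along the chain. Put $Y_j=\mathcal L^{-1/2}/(1+j\mathcal L)$, and let $e_j$ minimize

$$
J_j(e)=\|e\|_H^2+\int Y_j(1-e)^2w
$$

over $H$. The functional is strictly convex, lower semicontinuous and finite at $e=1$, so the minimizer exists. Truncation shows that $0\le e_j\le1$. Taking $e=1-\phi_i$ from Eq. (2), and letting first $j$ and then $i$ tend to infinity, gives $J_j(e_j)\to0$.

The Euler–Lagrange equation can be written in two ways:

$$
(-\mathcal A+1+Y_j)(1-e_j)=1,\qquad(-\mathcal A+1)e_j=Y_j(1-e_j).
$$

The $Y_j$ are uniformly tame and at most $u^{-2}$. Applying Lemma 5 to the two equations in turn, we find that the $e_j$ are uniformly tame and that $e_j\ge cu^2Y_j(1-e_j)$. In particular, $e_j\ge c$ where $\mathcal L\le1/j$.

Sum over a subsequence with $\sum\|e_j\|_H<\infty$ to obtain $\Lambda=1+\sum e_j$. This function is tame and integrable, tends to infinity at $Z$, and satisfies $\mathcal A\Lambda\le\Lambda$. Lemma 4 gives $P\Lambda\le(1+C\mathcal L)\Lambda$. Hence

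$$
\Lambda(\theta_t)\prod_{i<t}\big(1+C\mathcal L(\theta_i)\big)^{-1} \tag{9}
$$

is a nonnegative supermartingale.

Let $\tau$ be the hitting time of $\mathcal C_\delta$. Lemma 8(a) with $F=1$ and Eq. (8) give $\mathbb E\sum_{t<\tau}\mathcal L(\theta_t)<\infty$. On the event $\tau=\infty$, the losses are therefore summable, and expression (9) tends to infinity. That event must have probability zero. By Lemma 6, the chain is Harris recurrent [14, Ch. 9]. It visits every nonempty open set infinitely often, so $\limsup\mathcal L(\theta_t)=\max\mathcal L$ almost surely.

### C. Stationary and intermittent dynamics

Continue to assume polarity, and let $s\ge0$.

Suppose first that $\beta+1+s<\lambda$. Lemma 8(a) applies to $F=\mathcal L^{-1-s}$. Equation (8) and Lemma 4 give

$$
PV-V\le-\kappa\mathcal L^{-s}+C1_{\mathcal C_\delta}.
$$

By the drift criterion [14, Chs. 11, 13, 14], the chain is positive Harris recurrent, its law converges in total variation to $\pi$, and $\pi(\mathcal L^{-s})<\infty$.

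Suppose instead that $\beta+1+s\ge\lambda$. We show that no invariant probability measure on $\Omega$ has $\pi(\mathcal L^{-s})<\infty$. The functions $F_j=(\mathcal L+1/j)^{-1-s}$ are bounded and uniformly tame, and $\int F_jw\to\infty$. Let $V_j$ be the solutions from Lemma 8(b). They are uniformly tame, and $\int fV_jw\to\infty$. As $\Omega$ is connected, $V_j(\theta')\to\infty$ at any fixed point $\theta'$.

A subsequence of $V_j/V_j(\theta')$ converges locally, with its derivatives, to a positive solution of $\mathcal AV=Q_+V$. This limit has no local maximum, so the open set $B=\{V>\max_{\mathcal C_\delta}V\}$ is nonempty. For $\theta\in B$, Eq. (7) and optional stopping give

$$
\kappa\,\mathbb E_\theta\sum_{t<\tau}\mathcal L(\theta_t)^{-s}\ \ge\ V_j(\theta)-\max_{\mathcal C_\delta}V_j\ \longrightarrow\ \infty .
$$

An invariant probability measure $\pi$ is the expected occupation measure of one excursion from $\mathcal C_\delta$, started according to $\pi|_{\mathcal C_\delta}$ [14, Ch. 10]. Irreducibility gives $\pi(B)>0$, so these excursions enter $B$ with positive probability. Hence $\pi(\mathcal L^{-s})=\infty$.

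This completes part (a). If $\beta\ge\lambda-1$, the case $s=0$ shows that there is no invariant probability measure on $\Omega$. The chain is then null recurrent, and $\Pr(\theta_t\in\mathcal C_\delta)\to0$ for every $\delta>0$ [14, Ch. 18]. Since $\mathcal L$ is bounded, its mean tends to zero. This proves part (b) and Theorem 1. ∎

## V. Threshold for generic data

**Proof of Theorem 2.** In normal polar coordinates around a regular $Z$, the measure $\mathcal L^{-z}d\theta$ has radial density comparable to $r^{m-1-4z}$. Thus $\lambda=m/4$.

Let $\Gamma(r)=\int_r^{r_1}t^{1+4\beta-m}dt$ for a small fixed $r_1$. If $4\beta\le m-2$, then $\Gamma(0)=\infty$. The functions $\phi_j=(1-\Gamma/j)_+$, extended by 1 for $r\geq r_1$, have energy $O(1/j)$, so $Z$ is polar. If $4\beta>m-2$, then $\Gamma(0)<\infty$. Cauchy–Schwarz along normal rays gives $\int_{r=r_1}\phi_j^2\le C\int|\nabla\phi_j|^2w$, which rules out Eq. (2).

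For the second claim, let $\Pi_\pm$ project onto the two data spans. The unitary orbit of $O$ is a Grassmannian. Its perfect classifiers form the set

$$
\mathcal Z=\{O':(O'-1)\Pi_+=(O'+1)\Pi_-=0\}.
$$

If $\mathcal Z$ is nonempty, the spans are orthogonal and $\mathcal Z$ is a smaller Grassmannian.

A tangent vector to the orbit is a complex $\frac d2\times\frac d2$ off-diagonal block. The linearized constraints set $N_+$ of its columns and $N_-$ of its rows to zero, leaving exactly the tangent space of $\mathcal Z$. The real codimension is therefore given by Eq. (3). Since $|\epsilon_\alpha|=\frac12\operatorname{tr}[\rho_\alpha(O'-y_\alpha)^2]$, we also have

$$
\sum_\alpha|\epsilon_\alpha|\asymp\|(O'-1)\Pi_+\|^2+\|(O'+1)\Pi_-\|^2\asymp\operatorname{dist}(O',\mathcal Z)^2.
$$

The map $(W,\theta)\mapsto U^\dagger W^\dagger OWU$ is a submersion onto the orbit. By parametric transversality, its restriction to almost every fixed $W$ is transverse to $\mathcal Z$. The preimage $Z$, if nonempty, has the same codimension, and the distances to $Z$ and to $\mathcal Z$ are comparable. ∎

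For structured circuits, codimension does not determine the threshold. Apply one $Y$ rotation to each qubit of $|0\rangle^{\otimes n}$, with label $+1$. Let $O=-1$ on the bit strings of weight at least $h$, where $1\le h\le n$, and $O=+1$ on the others. If $x_1\ge\dots\ge x_n$ are the ordered values of $|\theta_\ell|$, then $\mathcal L\asymp(x_1\cdots x_h)^4$. The substitution $x_j=z_1\cdots z_j$ gives

$$
\lambda=\min_{j\le h}\frac{n-j+1}{4(h-j+1)}=\frac n{4h},
$$

while $Z$ has codimension $n-h+1$. Letting the readout tolerate one flipped bit halves $\lambda$, although it lowers the codimension by only one.

## VI. Noise floor at a fixed shot budget

### A. Critical point

We prove Theorem 3(a) with radial test functions, in the manner of Lamperti [16]. All constants are independent of large $M$. Let $r^2$ be smooth, positive on $\Omega$, and equal to $\operatorname{dist}(\theta,Z)^2$ near $Z$. Put

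$$
r_0=M^{-1/2},\qquad R^2=r^2+r_0^2,\qquad \nu=m-4\beta-2 .
$$

The noise strength is now

$$
D=\frac{\mathbb E|\hat\epsilon|^2}{2N}=\mathcal L+\frac1{2NM}\sum_\alpha(1-o_\alpha^2)\asymp r^2R^2 .
$$

The ratio $b=\mathcal L/D$ satisfies $b\le Cr^2/R^2$ and $0\le1-b\le Cr_0^2/R^2$. Binomial moments give $\mathbb E|\hat\epsilon|^3\le CDR^2$. Also $\mathbb E\xi=-\eta\nabla\mathcal L$ and $\mathbb E\xi\xi^T=2\kappa D\,(I+O(r^2))$.

Large steps are controlled by

$$
\mathbb E\left[r(\theta+\xi)^{-2}\mid\hat\epsilon\right]\le C\max(r,|\hat\epsilon|)^{-2}. \tag{10}
$$

For $|\hat\epsilon|\le cr$, this follows because $r$ is Lipschitz. Otherwise, use the density bound $C|\hat\epsilon|^{-L}$ and the fact that $r^{-2}$ integrates to at most $Ct^{L-2}$ over a ball of radius $t$.

For $|s|\le2$ and $0<l\le r_0$, let $\varrho=(r^2+l^2)^{1/2}$ and $\Phi=(\varrho^{-s}-1)/s$, read as $-\log\varrho$ when $s=0$. We have $\Delta r^2=2m+O(r)$ and $\nabla\mathcal L\cdot\nabla r^2=8\mathcal L(1+O(r))$. Second-order Taylor expansion therefore gives

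$$
P\Phi-\Phi=-\frac{\kappa D}{\varrho^{s+2}}\left[m-4\beta b-(s+2)\frac{r^2}{\varrho^2}+O\Big(r+\frac{R^2}{\varrho}\Big)\right]. \tag{11}
$$

Indeed, the conditional mean of the remainder is $O(\varrho^{-s-3}|\hat\epsilon|^3)$. For $|\hat\epsilon|\le c\varrho$, this is Taylor's theorem. For larger $|\hat\epsilon|$, it follows from Eq. (10), because a change from $\varrho$ to $\varrho'$ changes $\Phi$ by at most $C\varrho^{-s}[(\varrho'/\varrho)^2+(\varrho/\varrho')^2]$.

*The chain does not collapse below $r_0$.* We have $\Pr(\hat\epsilon\neq0)\asymp\min(1,Mr^2)$, and a nonzero $\hat\epsilon$ has norm at least $2/M$. By Eq. (10), the drift $Pr^{-2}-r^{-2}$ is at most $CM$ everywhere. It is at most $-cM$ on $\{r<a_1/M\}$, for a small constant $a_1$. Lemma 6 and the drift criterion give a unique stationary law $\pi_M$ on $\Omega$, with $\pi_M(r\ge a_1/M)\ge c$.

Next use Eq. (11) with $s=2$ and $l=A/M$, for a large constant $A$. Since $m\ge5$, the bracket is at least $\frac12$ on $\{r\le a_2r_0\}$, for a small constant $a_2$. The drift is nonpositive there, at most $-c$ on $\{a_1/M\le r\le a_2r_0\}$, and at most $C$ on $\{r>a_2r_0\}$. Its stationary mean is zero, so

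$$
\pi_M(r>a_2r_0)\ge c . \tag{12}
$$

In particular, $\pi_M(\mathcal L)\ge cM^{-2}$.

*Lower bound.* From now on take $l=r_0$, so that $\varrho=R$. Let $-2\le s\le2$ and $s<\nu$. The bracket in Eq. (11) is at least $\nu-s-O(R)$, which is bounded below by a positive constant on $\{r\le\delta\}$ for small $\delta$. Stationarity and Eq. (12) give

$$
c\,r_0^{2-s}\le\pi_M(r^2R^{-s})\le C\pi_M(r>\delta)\le C\pi_M(\mathcal L). \tag{13}
$$

*Upper bound.* Let $-2\le s\le2$ and $s>\nu$. The bracket equals $\nu-s+O(R+r_0^2/R^2)$. It is at most $-c$ on $\{Ar_0\le r\le\delta\}$, for large $A$ and small $\delta$.

Consider $\Psi=(\Phi-\Phi|_{r=\delta})_+$. Its drift is nonnegative for $r>\delta$, at least $cr^{2-s}$ for $Ar_0\le r\le\delta$, and at least $-Cr_0^{2-s}$ for $r<Ar_0$. Stationarity gives $\pi_M(r^{2-s}1_{\{r\le\delta\}})\le Cr_0^{2-s}$. Lemma 6 gives $\pi_M(r\ge\delta)\le C\pi_M(\delta/2<r<\delta)$. Since $\mathcal L\le Cr^{2-s}$, we conclude that

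$$
\pi_M(\mathcal L)\le Cr_0^{2-s}. \tag{14}
$$

Finally, $r_0^{2-\nu}=M^{-2(\beta+1-\lambda)}$. For $|\nu|\le2$, let $s\to\nu$ in Eqs. (13) and (14), using $cM^{-2}\le\pi_M(\mathcal L)\le C$ at the endpoints. For $\nu>2$ take $s=2$, and for $\nu<-2$ take $s=-2$. This proves part (a).

### B. Other target values

For part (b), suppose $\mathcal L(\theta)\le1/M$. Then $\theta$ is close to $Z$, so $|\partial_\ell\epsilon_\alpha|\ge c$ near $\theta$ for some $\ell$, and each shot on $\rho_\alpha$ has variance at least $c$. By the Berry–Esseen and Chebyshev inequalities, with probability at least $c$,

$$
cM^{-1/2}\le|\hat\epsilon_\alpha|\le|\hat\epsilon|\le CM^{-1/2}.
$$

On this event, condition on everything except the jitter in $\hat g_{\alpha\ell}$. The new error $\epsilon_\alpha(\theta+\xi)$ is monotone in that variable, with slope at least $cM^{-1/2}$ in absolute value. Its second moment is therefore at least $c/M$. Thus $\mathcal L+P\mathcal L\ge c/M$ everywhere, and integration against $\pi$ proves (b).

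For part (c), apply Lemma 6 with $\mathcal C=\mathbb T$ and $B=\{\mathcal L>\frac12(\min\mathcal L+\max\mathcal L)\}$. Every stationary law has $\pi(B)\ge c/(T+1)$. This completes the proof of Theorem 3. ∎

## VII. Discussion

For the protocols studied here, shot noise splits the critical point of Ref. [1] into three dynamics. The threshold for vanishing mean loss depends on the circuit and data only through $\lambda$. For generic data, additional depth cannot lower it, while the example of Sec. V shows that the design of the readout can. At $\eta=0.01$ and $S=500$, the values used in the experiment of Ref. [1], Eq. (4) places two qubits well inside the convergent regime. For a few generic states, the transition falls between 17 and 18 qubits.

The results also qualify the advice to move targets off the boundary. Doing so can accelerate noiseless training. At a fixed learning rate and gradient budget, however, it raises the floor from as low as $M^{-2}$ to at least $M^{-1}$ for an interior target with nonvanishing kernel. For an unreachable target, the floor stays positive as $M\to\infty$.

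The theorems do not bound the time needed to approach a solution, so they do not remove barren plateaus. The random signs make the limiting noise isotropic, and the threshold may differ for a deterministic allocation of shots to the two shifts. Removing the jitter, and finding the exponent $\zeta$ for singular solution sets, remain open.

## VIII. Methods

### A. Moments of one step

Let $p=|\epsilon_\alpha|/2$ and $\hat p=(k-1)/(n_\alpha-1)$. Summing the negative binomial distribution gives

$$
\mathbb E\prod_{i=1}^j\frac{k-i}{n_\alpha-i}=p^j\qquad(1\le j\le k-1).
$$

Hence $\mathbb E\hat p=p$ and $\mathbb E\hat p^{\,j}\le Cp^j$. The product for $j=2$, multiplied by $\chi$, differs from $\hat p^2$ by $O(\hat p^3)$. So $\mathbb E\hat\epsilon_\alpha^2=\chi\epsilon_\alpha^2+O(u^6)$. For exact errors these statements are immediate.

The moments of the $\hat g_{\alpha\ell}$ are polynomials in their means, which are $O(u)$ by Eq. (5). When all means vanish, the variables are independent and symmetric, with variance $v$. Thus $\mathbb E\hat g_{\alpha\ell}\hat g_{\alpha'\ell'}=v\delta_{\alpha\alpha'}\delta_{\ell\ell'}+O(u^2)$, and every third moment is $O(u)$. Substituting in Eq. (1) and using $\kappa=\eta^2\chi v/N$ gives Eq. (6).

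### B. Proof of Lemma 5

Rescale $B_\theta$ to the unit ball. By Eq. (5), the equation becomes a Laplace equation with lower-order coefficients bounded uniformly in every $C^j$ norm. Its source is comparable to $u^2F(\theta)$, and the derivatives of the source are bounded by multiples of that number.

The function $V$ is a nonnegative supersolution. The weak Harnack inequality [17, Thm. 8.18] bounds its mean over a smaller ball by $CV(\theta)$. Testing the equation against a fixed bump function then gives $u^2F(\theta)\le CV(\theta)$. Interior estimates [17, Chs. 6, 8, 9] now bound every rescaled derivative at the center by a multiple of $V(\theta)$. ∎

### C. Proof of Lemma 6

Since $S$ is even, all gradient shot averages vanish simultaneously with probability proportional to

$$
p_0(\theta)=\prod_{\alpha,\ell}\big[1-(\partial_\ell o_\alpha)^2\big]^{S/2}.
$$

Each $\partial_\ell o_\alpha$ is analytic and has mean zero, so $p_0>0$ almost everywhere. On a compact subset of $\Omega$, we also have $|\hat\epsilon|\ge c$ with probability at least $c$. When both events occur, the step consists of jitter alone. The transition law therefore dominates $cp_0(\theta)$ times Lebesgue measure on a ball of fixed radius about $\theta$.

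Every step with $\hat\epsilon\ne0$ has a density, so it almost surely lands in $\Omega\cap\{p_0>0\}$. Chaining the balls along paths shows that every set of positive measure in the component so reached is accessible. For connected $\Omega$ this gives irreducibility, and the same lower bound gives aperiodicity.

The transition law is weakly continuous in $\theta$. Thus compact sets are petite [14, Ch. 6], and the probability of visiting an open set within $T$ steps is lower semicontinuous. Compactness gives uniform $T$ and $c$. The accessibility argument applies to exact errors with any targets. The fixed-budget kernels converge weakly to the exact-error kernel, uniformly in $\theta$, so the bounds hold for all large $M$. ∎

## Appendix A: Proof of Lemma 7

We use resolution of singularities in the following form [11,18]. There are finitely many analytic maps $\varphi:[0,1]^L\to\mathbb T$, each injective on the open cube, whose images cover $\mathbb T$ up to a null set. In each chart,

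$$
\mathcal L\circ\varphi\asymp\prod_\ell x_\ell^{A_\ell},\qquad|\det D\varphi|\asymp\prod_\ell x_\ell^{B_\ell},
$$

with nonnegative integer exponents. It follows that $\lambda$ is the minimum of $(B_\ell+1)/A_\ell$ over all charts and coordinates, and that $\int\mathcal L^{-\lambda}=\infty$.

The measure $w\,d\theta$ pulls back to a measure comparable to $\prod x_\ell^{z_\ell}dx$, where $z_\ell=B_\ell-\beta A_\ell$. Moreover, $|\nabla(\phi\circ\varphi)|\le C|\nabla\phi|\circ\varphi$. It therefore suffices to prove both inequalities on the cube with this product weight.

In one variable, put $\|\phi\|^2=\int_0^1(\phi'^2+\phi^2)x^zdx$. Integrating $\phi'$ from a point of $[\frac12,1]$ and using Cauchy–Schwarz gives

$$
\phi(x)^2\le C\|\phi\|^2x^{-\max(z,0)}. \tag{A1}
$$

If $z<0$ and $\phi$ vanishes near zero, integrating from zero gives $\phi(x)^2\le\|\phi\|^2x^{-z}$.

(a) A negative $z_\ell$ requires $A_\ell>0$, so $\phi\circ\varphi$ vanishes near the face $x_\ell=0$. In every coordinate we therefore have $\int_0^1\phi^2x^{z-1/2}dx\le C\|\phi\|^2$. For small $\gamma$, we also have $\mathcal L^{-2\gamma}\circ\varphi\le C\sum_\ell x_\ell^{-1/2}$. Integration over the remaining coordinates proves the claim.

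(b) Now every $z_\ell>-1$. Equation (A1) bounds the one-dimensional weighted $L^p$ norm by $C\|\phi\|$, for some $p>2$. For each $\ell$, this controls the mixed norm with exponent $p$ in the innermost variable $x_\ell$ and exponent 2 in the others. By Minkowski's inequality, moving the $L^p$ integration outward can only decrease the norm. We may thus use the same order of variables for all $\ell$. Hölder's inequality for these $L$ mixed norms gives the claim, with

$$
\frac1{2\mu}=\frac1L\Big(\frac1p+\frac{L-1}2\Big).\qquad∎
$$

## Appendix B: Proof of Lemma 8

All $L^q$ norms here refer to the finite measure $w\,d\theta$. Fix $1<\mu'<\mu$, and take $\gamma$ so small that $\mathcal L^{-\gamma}\in L^{\mu'/(\mu'-1)}$. By Lemma 7(b) and Hölder's inequality, the forms

$$
\int(\nabla\phi\cdot\nabla\psi+Q_\pm\phi\psi)\,w
$$

are bounded and coercive on $H$ when $a$ is small. Let $G_\pm$ be their solution operators. These are symmetric, and testing with negative parts shows that they preserve positivity.

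We first record a form of Moser iteration. Suppose $0\le\phi\in H$ satisfies

$$
\int\nabla\phi\cdot\nabla\psi\,w\le C\int\mathcal L^{-\gamma}\phi\psi\,w \tag{B1}
$$

for all bounded $0\le\psi\in H$. Test with $\min(\phi,K)^{q-1}$, apply Lemma 7(b), and let $K\to\infty$. For $q\ge2$ this gives $\|\phi\|_{q\mu}\le(Cq)^{1/q}\|\phi\|_{q\mu'}$. Iterating with $q=2(\mu/\mu')^i$ yields

$$
\|\phi\|_\infty\le C\|\phi\|_{2\mu'}. \tag{B2}
$$

(a) Put $h_-=G_-1$. Since $Q_-\le1$, we have $h_-\ge1$. Then $h_-$ satisfies Eq. (B1), so it is bounded. Let $V$ be the increasing limit of $G_-\min(F,j)$. By symmetry,

$$
\int Vw=\int h_-Fw<\infty .
$$

Thus $V$ is an integrable distributional solution, and it is smooth by elliptic regularity. It also satisfies $V\ge(\inf F)h_-\ge\inf F$.

(b) Choose a smooth $f\ge0$, compactly supported in $\Omega$ and positive on $\mathcal C_\delta$, with $\delta$ to be fixed below. Put $h_+=G_+f$. By the maximum principle, $h_+>0$ on $\mathcal C_\delta$.

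For $t>0$, let $\phi=1/(h_++t)$. Testing the equation for $h_+$ with $\psi\phi^2$ gives Eq. (B1), with a constant independent of $f$ and $t$. Take $\delta$ so small that $\{\mathcal L<\delta\}$ contributes at most $\frac12\|\phi\|_\infty$ to the right side of Eq. (B2). Then $\|\phi\|_\infty\le C\max_{\mathcal C_\delta}\phi$. Letting $t\to0$ shows that $\inf_\Omega h_+>0$.

Rescale $f$ so that $h_+\ge1$. For bounded $F\ge0$, the solution $V=G_+F$ satisfies $0\le V\le\sup F$, because $Q_+\ge1$. Finally,

$$
\int fVw=\int h_+Fw\ge\int Fw.\qquad∎
$$
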